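# Minimax density estimation under pointwise constraints for Gaussian copula series with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe an increasing transformation of a stationary Gaussian sequence whose correlations are $O(t^{-\alpha})$, $0\le\alpha<1$. Its spectral density is bounded below and may be unbounded only at frequency zero. The marginal density is $r$ times differentiable, and its derivatives or its distribution function satisfy finitely many pointwise constraints. Under explicit nondegeneracy conditions we determine the local minimax rate for estimating the density at a point. The rate depends on the two constraints of lowest order and on no others. If the decay of the correlations is unrestricted, no estimator is uniformly consistent under one constraint, while two constraints of order less than $r$ give a polynomial rate. Two known quantiles restore the rate for independent data. When $\alpha$ is small, no kernel estimator attains these rates under two constraints. Our estimators use rank-based weights that solve a convex problem.

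## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive observations of a stationary time series whose marginal density $f$ has $r$ continuous derivatives near $x$. We wish to estimate $f(x)$, and we know, say, that $x$ is a mode or a saddle point. For independent observations, Müller and Wefelmeyer (2014) use such information by correcting a kernel estimator with kernel estimators of zero. This affects the constant in the risk, but the minimax rate remains $n^{-r/(2r+1)}$. They mention dependent data as an extension. We show that under long memory the same information changes the rate, and can decide whether uniformly consistent estimation is possible at all.

We use the Gaussian copula model $X_t=F^{-1}(\Phi(Z_t))$. Here $F$ is the distribution function of $f$, and $(Z_t)$ is a stationary standard Gaussian sequence with unknown correlations $\rho(t)=O(t^{-\alpha})$. Its spectral density is bounded below and is $O(\lambda^{-2})$ at frequency $\lambda$. No parametric form is assumed. The value $\alpha=0$ permits arbitrarily slow decay, and even nonergodic sequences.

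The *order* of a pointwise linear constraint is that of the highest derivative of $f$ in it, with $F$ counted as the derivative of order $-1$. Let $j_1\le j_2$ be the two lowest orders, after reduction to echelon form. A missing constraint is given order $r$. Put $\gamma_j=(r-j)/(2r+1)$. Our main result, Theorem 1, says that over a small fixed neighbourhood of a nondegenerate density the minimax rate is $n^{-\gamma}$ with

$$
\gamma=\min\big\{\gamma_0,\ \max(\alpha/2,\gamma_{j_1}),\ \max(\alpha,\gamma_{j_2})\big\}. \tag{1}
$$

Suppose $\alpha$ is small and $r\ge3$. Without constraints the exponent is $\alpha/2$. A known mode doubles it to $\alpha$. A known saddle point gives $\gamma_2$, two known modes give $\gamma_1$, and two known quantiles give $\gamma_0$, *however small $\alpha$ is*. In these examples the upper bounds need no nondegeneracy assumption, and the lower bounds need at most that $x$ is not the median.

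With two nondegenerate constraints of order less than $r$, and $\rho(t)\to0$, we also obtain a normal limit law that does not depend on $\rho$ (Theorem 2). Averages of a nonrandom function of the observations behave differently. They include all additively corrected kernel estimators with nonrandom coefficients, and their exponent tends to zero with $\alpha$ under any finite set of constraints (Theorem 3).

The reason for (1) is the following. Put $h=\Phi^{-1}\circ F$. The sequence $(Z_t)$ may have a component of size $n^{-\alpha/2}$ that is almost constant during the observation period. It hides the location of $h$ up to $n^{-\alpha/2}$, and the scale of $h$ up to $n^{-\alpha}$. We show that, at the precision relevant here, it hides nothing else. For this we fit a transformation as if the transformed series were a Gaussian random walk. Each constraint then becomes an equation for the two hidden numbers, and a constraint of order $j\ge0$ can be evaluated with error $n^{-\gamma_j}$.

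Without constraints, the effect of long memory is well understood. Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1995) show that one Hermite term dominates the empirical distribution function and, for suitable bandwidths, the kernel estimator. See also Hall, Lahiri and Truong (1995). For moving averages, Hall and Hart (1990) show that the rate of the sample mean limits all density estimators.

It is also known that the leading term can vanish. For linear processes this happens to the kernel estimator at a stationary point of $f$ (Wu and Mielniczuk, 2002), and it can happen to empirical processes with estimated parameters (Kulik, 2009). The next term of the expansion then takes over, so the rate still deteriorates as the memory grows. Bai and Taqqu (2018) point out that such cancellations are unstable under changes of the transformation. Our bounds are uniform over all nearby transformations that obey the constraints. We are not aware of earlier minimax results for pointwise constraints under long memory.

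Several of our tools are borrowed. The criterion for the weights combines the transformation likelihood of Box and Cox (1964) with the logarithmic term of empirical likelihood (Owen, 1988). Its stationarity equations are a symmetric matrix scaling problem (Marshall and Olkin, 1968). Our exponential inequality comes from the Gaussian change of variables formula; see Ramer (1974). The lower bounds use Le Cam's two-point method.

Section 2 describes the estimators and states the results, with examples. Section 3 contains the proofs.

## 2 Results

Fix $0<\sigma<1$ and $B>4$. For $0\le\alpha<1$ let $\mathcal R_\alpha$ be the set of correlation functions $\rho$ with $|\rho(t)|\le Bt^{-\alpha}$ for $t\ge1$ and

$$
\operatorname{Var}\sum v_tZ_t\ge\sigma^2\sum v_t^2,\qquad \operatorname{Var}\sum v_t(Z_{t+1}-Z_t)\le B\sum v_t^2 \tag{2}
$$

for all finite real sequences $(v_t)$. These are the two spectral conditions of the Introduction. A spectral atom at zero is allowed. For suitable $\sigma$ and $B$ they hold for fractional Gaussian noise and invertible fractional ARIMA processes with long memory. The decay condition is void for $\alpha=0$, and $\mathcal R_\alpha\subset\mathcal R_0$. We have $Z_t=h(X_t)$, so the $X_t$ are almost surely distinct and have the same ranks as the $Z_t$.

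Fix an integer $r\ge1$, a compact interval $I$, and distinct interior points $x_0=x,x_1,\dots,x_p$. Write $g^{(-1)}(u)=\int_{-\infty}^u g$. We call the numbers $f^{(j)}(x_l)$, $-1\le j\le r$, $0\le l\le p$, the *coordinates* of $f$. We are given $m\ge0$ independent constraints

$$
L_if=a_i,\qquad i=1,\dots,m,
$$

where each $L_i$ is a linear combination of coordinates other than $f(x)$. Müller and Wefelmeyer (2014) have $p=0$ and use the coordinates with $j\ge1$.

By Gauss–Jordan elimination we may assume that each $L_i$ has a *pivot*. This is a coordinate that has coefficient one in $L_i$, has the highest order $j_i$ among those in $L_i$, and occurs in no other constraint. We arrange that $j_1\le\dots\le j_m$, and set $j_i=r$ for $i>m$. We also put $L_0f=f(x)$ and $j_0=0$.

Let $f_0$ be a density that satisfies the constraints, is positive and $r$ times continuously differentiable on $I$, and has $0<F_0<1$ on $I$. Let $\mathcal F$ consist of all densities that satisfy the constraints, are $r$ times continuously differentiable on $I$, and obey

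$$
\sup_I|f^{(j)}-f_0^{(j)}|\le\eta,\qquad -1\le j\le r.
$$

Here $\eta>0$ is sufficiently small and does not depend on $n$. Then $h,h',\dots,h^{(r+1)}$ and $1/h'$ are bounded on $I$, uniformly over $\mathcal F$. Nothing is assumed outside $I$.

Changes of the location and scale of $h$ move $f$ in the directions

$$
g_1=hf,\qquad g_2=(h^2-1)f.
$$

We use two nondegeneracy conditions, both at $f=f_0$.

**(N1)** If $m\ge1$, then $L_1g_1\ne0$. If $m\ge2$, then also $L_1g_1\,L_2g_2\ne L_1g_2\,L_2g_1$.

**(N2)** $L_0g_1\ne0$. If $m\ge1$, then also $L_0g_1\,L_1g_2\ne L_0g_2\,L_1g_1$.

We now introduce the weights. For $w\in(0,\infty)^n$ put $H_w(u)=\frac12\sum_iw_i\operatorname{sgn}(u-X_i)$. Let $\hat w$ minimise

$$
\frac12\sum_{t=1}^{n-1}\big(H_w(X_{t+1})-H_w(X_t)\big)^2-\sum_{i=1}^n\log w_i,
$$

and write $\hat H=H_{\hat w}$. Let $e_{ti}$ be $1$ if $X_i$ lies strictly between $X_t$ and $X_{t+1}$, let it be $1/2$ if $i\in\{t,t+1\}$, and $0$ otherwise. The first term of the criterion is $\frac12w^\top Qw$ with $Q=\sum_te_te_t^\top$. The entries of $Q$ are nonnegative and $Q_{ii}\ge1/4$. So the criterion is strictly convex with compact level sets, and its unique minimiser satisfies

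$$
\hat w_i(Q\hat w)_i=1,\qquad i=1,\dots,n. \tag{3}
$$

The weights depend only on the sequence of ranks and involve no tuning.

By (2) we can represent $Z_t=S_t+\sigma\zeta_t$, $t\le n$, where $S$ is centred Gaussian and the $\zeta_t$ are independent standard normal variables, independent of $S$. Let $\varphi_\sigma$ and $\Phi_\sigma$ be the density and distribution function of $\sigma\zeta_t$, and write $\varphi=\Phi'$. Put

$$
N(z)=\sum_{t=1}^n\varphi_\sigma(z-S_t),\qquad q(z)=\frac1{1+N(z)},\qquad \tau^2=2(1-\rho(1))\in[2\sigma^2,4].
$$

We write $U\prec V$ if, for some $C$, the probability of $U>(\log n)^CV$ tends to zero faster than every power of $n$, uniformly over $\mathcal F\times\mathcal R_0$ and any indices involved. Polynomially many such bounds hold simultaneously.

Let $J_t$ be the closed interval with endpoints $Z_t$ and $Z_{t+1}$. The number and the total length of the steps that cross the level $z$ are

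$$
\nu(z)=\sum_{t<n}\mathbf 1(z\in J_t),\qquad \Gamma(z)=\sum_{t<n}|J_t|\,\mathbf 1(z\in J_t).
$$

Under long memory, $\Gamma$ and $N$ can both be far from their expectations. The first lemma says that they fluctuate together.

**Lemma 1.** *We have*

$$
\sup_{|z|\le\log n}q(z)\nu(z)\prec1,\qquad \sup_{|z|\le\log n}q(z)^{1/2}\,|\Gamma(z)-\tau^2N(z)|\prec1.
$$

It follows that the weights invert the random intensity $N$, up to the factor $\tau$.

**Proposition 1.** *We have $|1/\hat w_i-\tau N(Z_i)|\prec(1+N(Z_i))^{1/2}$ for $i=1,\dots,n$.*

Fix $y\in I$ with $y>x$, and split $h$ into location, scale and shape:

$$
h=\vartheta_1+\vartheta_2k,\qquad \vartheta_1=h(x),\qquad \vartheta_2=h(y)-h(x).
$$

Put $\kappa_{jl}=k^{(j+1)}(x_l)$ for $-1\le j<r$. Let $K$ be an $r$ times continuously differentiable kernel supported by $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $i=1,\dots,r$. Set $b=n^{-1/(2r+1)}$ and $K_b(u)=K(u/b)/b$. We estimate $\kappa$ by

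$$
\hat\kappa_{-1,l}=\frac{\hat H(x_l)-\hat H(x)}{\hat H(y)-\hat H(x)},\qquad 
\hat\kappa_{jl}=\frac{\sum_i\hat w_iK_b^{(j)}(x_l-X_i)}{\hat H(y)-\hat H(x)},\quad 0\le j<r.
$$

A ratio is set to zero if its denominator vanishes. All ratios are truncated to $[-C_0,C_0]$, where $C_0-1$ bounds the $|\kappa_{jl}|$ and $\sup_I|h|$ on $\mathcal F$.

Write $j^+=\max(j,0)$ and $\Omega_\omega=\{\sum S_t^2\le\omega n\}$. By Markov's inequality, $P(\Omega_\omega)\ge1-1/\omega$.

**Lemma 2.** *For each $\omega\ge1$, uniformly over $\mathcal F\times\mathcal R_0$,*

$$
E\big[\mathbf 1_{\Omega_\omega}(\hat\kappa_{jl}-\kappa_{jl})^2\big]=O(b^{2(r-j^+)}),\qquad -1\le j<r.
$$

*For $j=-1$ the left side is $o(b^{2r})$. If $f$ and $\rho$ are fixed, $\rho(t)\to0$ and $0\le j<r$, then the variables*

$$
b^{j-r}\vartheta_2\,\varphi(h(x_l))\,(\hat\kappa_{jl}-\kappa_{jl}),\qquad l=0,\dots,p,
$$

*converge jointly in distribution to independent centred normal variables with variances $f(x_l)\int (K^{(j)})^2$.*

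For $\vartheta=(\vartheta_1,\vartheta_2)$ we have a preliminary estimator. Let $\mathbb F$ be the empirical distribution function, let $\tilde h$ be $\Phi^{-1}\circ\mathbb F$ truncated to $[-C_0,C_0]$, and put $\tilde\vartheta=(\tilde h(x),\tilde h(y)-\tilde h(x))$. The next lemma is a simple form of the reduction principle of Dehling and Taqqu (1989).

**Lemma 3.** *Uniformly over $\mathcal F\times\mathcal R_\alpha$,*

$$
E(\tilde\vartheta_1-\vartheta_1)^2=O(n^{-\alpha}),\qquad E(\tilde\vartheta_2-\vartheta_2)^2=O(n^{-2\alpha}+n^{-1}\log n).
$$

Let $f_\theta$ be the density with distribution function $\Phi(\theta_1+\theta_2k)$, so that $f_\vartheta=f$. If $j_i<r$, the chain rule gives $L_if_\theta=\Lambda_i(\theta,\kappa)$ for a known smooth function $\Lambda_i$ that involves only the $\kappa_{jl}$ with $j\le j_i$. Put

$$
\varepsilon_i=b^{r-j_i^+},\qquad \delta_1=n^{-\alpha/2}+b^r,\qquad \delta_2=n^{-\alpha}+b^r.
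$$

Let $\Theta$ be a sufficiently small closed square centred at the value of $\vartheta$ for $f_0$. We take $\eta$ so small that $\vartheta$ is interior to $\Theta$ for all $f\in\mathcal F$. Let $\hat\vartheta$ be a measurable minimiser over $\Theta$ of

$$
\sum_{i\in\{1,2\}:\,j_i<r}\frac{(\Lambda_i(\theta,\hat\kappa)-a_i)^2}{\varepsilon_i^2}+\sum_{i=1}^2\frac{(\theta_i-\tilde\vartheta_i)^2}{\delta_i^2}. \tag{4}
$$

Our estimator is $\hat f(x)=\Lambda_0(\hat\vartheta,\hat\kappa)$.

**Theorem 1.** *Let $0\le\alpha<1$, let $\gamma$ be given by (1), and assume (N1). Let $\Theta$ and then $\eta$ be sufficiently small. All suprema are over $\mathcal F\times\mathcal R_\alpha$.*

*(a) We have*

$$
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup P\big(|\hat f(x)-f(x)|>Cn^{-\gamma}\big)=0.
$$

*If $\alpha>0$, then also $\sup E(\hat f(x)-f(x))^2=O(n^{-2\gamma})$.*

*(b) Assume in addition that (N2) holds or that $\gamma=\gamma_0$. There is a $c>0$ such that, for all large $n$ and every estimator $T_n$,*

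$$
\sup P\big(|T_n-f(x)|\ge cn^{-\gamma}\big)\ge1/4.
$$

**Remark 1.** (Distribution function.) The proof of (a) shows that $\Phi(\hat\vartheta_1+\hat\vartheta_2\hat\kappa_{-1,l})$ estimates $F(x_l)$ at the rate $n^{-\gamma}$ as well. The point $x_l$ need not occur in the constraints. When $\gamma>\alpha/2$, information on derivatives at one point therefore improves on the rate $n^{-\alpha/2}$ of the empirical distribution function at other points. □

With two constraints we can do without $\tilde\vartheta$ and without knowing $\alpha$. Let $\check\vartheta$ minimise $\sum_{i=1}^2(\Lambda_i(\theta,\hat\kappa)-a_i)^2$ over $\Theta$, and put $\check f(x)=\Lambda_0(\check\vartheta,\hat\kappa)$.

**Theorem 2.** *Assume (N1), $m\ge2$ and $j_2<r$, with $\Theta$ and $\eta$ as in Theorem 1. Put $j=j_2^+$. Then $n^{\gamma_j}(\check f(x)-f(x))$ is bounded in probability, uniformly over $\mathcal F\times\mathcal R_0$.*

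*Fix $f\in\mathcal F$ and $\rho\in\mathcal R_0$ with $\rho(t)\to0$. Choose $c_1,c_2$ so that $L=L_0-c_1L_1-c_2L_2$ annihilates the functions $g_1,g_2$ belonging to $f$. Let $A_l$ be the coefficient of $f^{(j)}(x_l)$ in $L$. Then $n^{\gamma_j}(\check f(x)-f(x))$ is asymptotically normal with mean zero and variance*

$$
\sum_{l=0}^pA_l^2f(x_l)\int(K^{(j)})^2.
$$

The last theorem shows that kernel estimators cannot have a positive exponent that is free of $\alpha$.

**Theorem 3.** *Let $0\le\alpha<1$ and $M=(p+1)(r+2)+2$. There is a $c>0$ such that, for all large $n$, every estimator $T_n=n^{-1}\sum_tG_n(X_t)$ with a nonrandom function $G_n$ satisfies*

$$
\sup_{\mathcal F\times\mathcal R_\alpha}E(T_n-f(x))^2\ge cn^{-M\alpha}.
$$

*If the constraints are $f'(x)=f''(x)=0$, this holds with $M=4$.*

In the examples, $z=h(x)$, $z_l=h(x_l)$, and functions without argument are evaluated at $x$.

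**Example 1.** (Mode.) Without constraints, $\gamma=\min(\gamma_0,\alpha/2)$, and (N2) says that $x$ is not the median of $f_0$. Under the constraint $f'(x)=0$ we have $L_1g_1=h'f$ and $L_1g_2=2zh'f$. Hence (N1) always holds. The determinant in (N2) is $(1+z^2)h'f^2>0$, so (N2) again excludes only the median. For $\alpha\le\gamma_1$ we get $\gamma=\alpha$. For $\alpha=0$ there is still no uniformly consistent estimator. □

**Example 2.** (Saddle point; $r\ge3$.) Let $f'(x)=f''(x)=0$. The functionals $L_0,L_1,L_2$ map $g_2-2zg_1$ to $-(1+z^2)f$, $0$ and $2h'^2f$. Hence (N1) always holds, and $c_2=-(1+z^2)/(2h'^2)$. Whenever $\rho(t)\to0$, the variable $n^{\gamma_2}(\check f(x)-f(x))$ is asymptotically normal with variance

$$
\frac{(1+z^2)^2\varphi(z)^4}{4f(x)^3}\int (K'')^2.
$$

The rate is optimal if $\alpha\le\gamma_2$ and $x$ is not the median of $f_0$. If $\alpha<\gamma_2/2$, then by Theorem 3 no kernel estimator attains it in mean square.

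Here the estimator is explicit. Differentiating $\log f=\log\varphi(h)+\log h'$ twice, we can write the constraints as

$$
zh'=k''/k',\qquad h'^2=k'''/k'-2(k''/k')^2.
$$

Put $W_j=\sum_i\hat w_iK_b^{(j)}(x-X_i)$. With probability tending to one,

$$
\check f(x)=\hat s\,\varphi\Big(\frac{W_1}{\hat sW_0}\Big),\qquad \hat s=\Big(\frac{W_2}{W_0}-2\frac{W_1^2}{W_0^2}\Big)^{1/2}.
$$

This formula uses neither $f_0$ nor $\Theta$ nor $\alpha$. □

**Example 3.** (Two modes; $r\ge2$.) Let $f'(x)=f'(x_1)=0$. By Example 1, the determinant in (N1) is a nonzero multiple of $z_1-z$, so (N1) always holds. We obtain $\gamma=\min\{\gamma_0,\max(\alpha/2,\gamma_1)\}\ge\gamma_1$. □

**Example 4.** (Two quantiles.) Let $F(x_1)$ and $F(x_2)$ be known. Then $L_ig_1=-\varphi(z_i)$ and $L_ig_2=-z_i\varphi(z_i)$, so (N1) always holds, and $\gamma=\gamma_0$ for all $\alpha$. The limit variance in Theorem 2 is $f(x)\int K^2$. Thus, whenever $\rho(t)\to0$, the estimator $\check f(x)$ has the limit law that the ordinary kernel estimator has for independent data. In the independent case, constraints on expectations have no first-order effect on the kernel estimator (Zhang, 1998). □

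**Remark 2.** (Scope.) Theorem 1 gives rates and not optimal constants, and its estimator uses $\alpha$. We do not treat densities at which (N1) fails, nonmonotone transformations, non-Gaussian linear processes, or spectral poles away from zero. □

## 3 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $f$ or $\rho$, and $n$ is large. We use Bernstein's inequality in the following form. If, given $S$, the variables $V_i$ are independent with values in $[0,A]$, where $A$ may depend on $S$, then

$$
\Big|\sum_i\big(V_i-E(V_i\mid S)\big)\Big|\prec\Big(\sum_iE(V_i^2\mid S)\Big)^{1/2}+A. \tag{5}
$$

In the first two proofs we write $\ell=\log n$. We may assume there that $\max|S_t|\le\ell/2$ and $\max|Z_t|\le\ell$, since the probability of the complement is smaller than any power of $1/n$.

**Proof of Lemma 1.** *Step 1: a Gaussian inequality.* Let $\xi$ be standard normal in $\mathbb R^n$. For a continuously differentiable vector field $u$ put $\nabla^*u=\xi^\top u(\xi)-\operatorname{div}u(\xi)$. Let $\|\cdot\|$ be the Frobenius norm. We claim that

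$$
E\exp(|\nabla^*u|/2)\le4\qquad\text{if $|u|\le1$ and $\|\nabla u\|\le1$ everywhere.} \tag{6}
$$

Since $u/2$ is a contraction, $\xi\mapsto\xi+u(\xi)/2$ is a diffeomorphism of $\mathbb R^n$. A change of variables gives

$$
E\big[\exp(-\xi^\top u/2-|u|^2/8)\det(\mathrm{Id}+\nabla u/2)\big]=1.
$$

For $i\ge2$ the trace of $(\nabla u/2)^i$ is at most $2^{-i}$ in absolute value. The logarithmic series therefore gives $\log\det(\mathrm{Id}+\nabla u/2)\ge\frac12\operatorname{div}u-\frac14$. Hence $E\exp(-\nabla^*u/2)\le e^{3/8}<2$. The same holds for $-u$, and (6) follows.

*Step 2: the fluctuation due to $S$.* Write $S_t=s_t^\top\xi$ with $|s_t|\le1$, and put $d_t=s_{t+1}-s_t$. By (2) and stationarity,

$$
\Big|\sum v_td_t\Big|^2\le B\sum v_t^2,\qquad d_t^\top s_{t+1}=-d_t^\top s_t=\tau^2/2-\sigma^2. \tag{7}
$$

Fix $z$, and abbreviate $N=N(z)$, $\varphi_t=\varphi_\sigma(S_t-z)$, $\Phi_t=\Phi_\sigma(S_t-z)$ and $\psi_t=\Phi_{t+1}-\Phi_t$. With sums over $t<n$, set

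$$
u=\sum\psi_td_t,\qquad U=\sum(S_{t+1}-S_t)\psi_t,\qquad Y=1+N+\sum\psi_t^2.
$$

We have $\nabla\psi_t=\varphi_{t+1}s_{t+1}-\varphi_ts_t$ and $\sum(\varphi_t+\varphi_{t+1})=2N+O(1)$. So (7) gives

$$
\nabla^*u=U-(\tau^2-2\sigma^2)N+O(1). \tag{8}
$$

Applying (7) to $u$ and to each of its partial derivatives, we get

$$
|u|^2\le BY,\qquad \|\nabla u\|^2\le B\sum|\nabla\psi_t|^2\le CY.
$$

Also $|\varphi_\sigma'|\le C\ell\varphi_\sigma+1/n$ on the whole line, so

$$
|\nabla Y|\le C\ell N+1+2\sum|\psi_t|(\varphi_t+\varphi_{t+1})\le C\ell Y.
$$

These bounds hold for every value of $\xi$. Thus (6) applies to $Y^{-1/2}u/(C\ell)$. Since

$$
\nabla^*(Y^{-1/2}u)=Y^{-1/2}\nabla^*u+\tfrac12Y^{-3/2}u^\top\nabla Y,
$$

and the last term is $O(\ell)$, we obtain $|\nabla^*u|\prec Y^{1/2}$.

The function $\Phi_\sigma$ is increasing and Lipschitz, so $\sum\psi_t^2\le CU$. By (8), $Y\le C(1+N)+C|\nabla^*u|$. Solving for $Y$ yields

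$$
Y\prec1+N,\qquad |\nabla^*u|\prec(1+N)^{1/2}. \tag{9}
$$

*Step 3: the fluctuation given $S$.* Since $\Phi_\sigma(1-\Phi_\sigma)\le C\varphi_\sigma$,

$$
P(z\in J_t\mid S)=\psi_t^2+\Phi_t(1-\Phi_t)+\Phi_{t+1}(1-\Phi_{t+1})\le\psi_t^2+C(\varphi_t+\varphi_{t+1}).
$$

Almost surely, $|J_t|\mathbf 1(z\in J_t)=(Z_{t+1}-Z_t)\big(\mathbf 1(Z_{t+1}>z)-\mathbf 1(Z_t>z)\big)$. The conditional mean of this variable is $(S_{t+1}-S_t)\psi_t+\sigma^2(\varphi_t+\varphi_{t+1})$. Summing and using (8), we find

$$
E(\nu(z)\mid S)\le CY,\qquad E(\Gamma(z)\mid S)=\tau^2N+\nabla^*u+O(1).
$$

Replace $|J_t|$ by $\min(|J_t|,2\ell)$. This does not change $\Gamma$ when $\max|Z_t|\le\ell$, and it changes the conditional mean by $o(1)$ when $\max|S_t|\le\ell/2$. Now apply (5) separately to even and odd $t$. With (9) we obtain $\nu(z)\prec1+N$ and $|\Gamma(z)-\tau^2N|\prec(1+N)^{1/2}$.

*Step 4: uniformity.* These bounds hold simultaneously on the grid $n^{-1}\mathbb Z\cap[-\ell-1,\ell+1]$. By (5) and $N\le Cn$, the number of $Z_t$ in any grid cell is $\prec1$. As $z$ moves within a cell, $\mathbf 1(z\in J_t)$ can change only if $J_t$ has an endpoint in that cell. Hence $\nu$ and $\Gamma$ change by $\prec1$. Since $|N'|\le Cn$, the function $N$ changes by $O(1)$. The lemma follows.

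**Proof of Proposition 1.** Put $q_i=q(Z_i)$ and $v_i=q_i/\tau$. We show that $v$ nearly solves (3), and then that $\hat w$ is close to $v$.

*Step 1.* The conditional mean of $\sum_iq_i\mathbf 1(|Z_i|\le\ell)$ is $\int_{-\ell}^\ell qN\le2\ell$, and $q\le1$. By (5) and Lemma 1,

$$
\sum_iq_i\prec1,\qquad \sum_t\int_{J_t}q=\int_{-\ell}^\ell q\nu\prec1. \tag{10}
$$

Let $J$ be an interval with endpoints in the grid. Given $S$, the sum $\sum_iq_i\mathbf 1(Z_i\in J)$ has mean $\int_JqN=|J|-\int_Jq$. The second moments of its terms add up to $\int_Jq^2N\le\int_Jq$. Using (5), $q\le1$ and $|J|\le 2\ell+2$, we get, simultaneously for all such $J$,

$$
\Big(\sum_iq_i\mathbf 1(Z_i\in J)-|J|\Big)^2\prec\int_Jq+\max_Jq.
$$

Now let $J$ be the smallest grid interval containing $J_t$. Its length exceeds $|J_t|$ by at most $2/n$. The sum above differs from $\tau e_t^\top v$ only through observations in the two end cells, hence by $\prec\max_Jq$. On $[-\ell-1,\ell+1]$ we have $|N'|\le C\ell N$, and so $|q'|\le C\ell q$. It follows that $\max_Jq\le q_t+C\ell\int_Jq$. Therefore

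$$
(\tau e_t^\top v-|J_t|)^2\prec q_t+\int_{J_t}q+\frac1n.
$$

By (10), the following bound holds for $w=v$:

$$
\sum_t(\tau e_t^\top w-|J_t|)^2\prec1. \tag{11}
$$

*Step 2.* Let $w$ be any random vector satisfying (11). We have $(Qw)_i=\sum_te_{ti}\,e_t^\top w$ and $\sum_te_{ti}^2\le\nu(Z_i)$. Moreover, $\sum_te_{ti}|J_t|$ differs from $\Gamma(Z_i)$ by at most $2\ell$. The Cauchy–Schwarz inequality gives $|\tau(Qw)_i-\Gamma(Z_i)|\prec1+\nu(Z_i)^{1/2}$. By Lemma 1,

$$
|(Qw)_i-\tau N(Z_i)|\prec q_i^{-1/2}. \tag{12}
$$

*Step 3.* Put $\pi_i=v_i(Qv)_i>0$. By (12) with $w=v$ we have $|\pi_i-1|\prec q_i^{1/2}$. By (3) and the inequality between arithmetic and geometric means,

$$
(\hat w-v)^\top Q(\hat w-v)=\sum_i\Big(1+\pi_i-\frac{v_i}{\hat w_i}-\pi_i\frac{\hat w_i}{v_i}\Big)\le\sum_i(\pi_i^{1/2}-1)^2\prec\sum_iq_i\prec1.
$$

The left side equals $\sum_t(e_t^\top\hat w-e_t^\top v)^2$. Hence (11), and with it (12), holds for $w=\hat w$. Since $(Q\hat w)_i=1/\hat w_i$, this is the assertion.

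**Proof of Lemma 2.** Constants may depend on $\omega$. On $\Omega_\omega$, at least half of the $S_t$ satisfy $S_t^2\le2\omega$. Hence $cn\le N\le Cn$ on $h(I)$. By Proposition 1, on $\Omega_\omega$ and outside an event of probability at most $1/n$,

$$
|\tau\hat w_iN(Z_i)-1|\le\epsilon:=n^{-1/2}(\log n)^C\qquad\text{whenever }X_i\in I.
$$

Because of the truncation, the exceptional event contributes $O(1/n)=o(b^{2r})$ to the expectations in the lemma.

For a bounded function $G$ supported by $I$, put $T(G)=\sum_iG(X_i)/N(Z_i)$. Then

$$
\Big|\tau\sum_i\hat w_iG(X_i)-T(G)\Big|\le\epsilon\,T(|G|). \tag{13}
$$

Given $S$, the $X_i$ are independent, and their densities on $I$ add up to $N(h)h'$. Hence, on $\Omega_\omega$,

$$
E(T(G)\mid S)=\int Gh',\qquad \operatorname{Var}(T(G)\mid S)\le\int\frac{G^2h'}{N(h)}\le\frac Cn\int G^2.
$$

Take first for $G$ the indicator of an interval. We see that, for each $u\in I$, the variable $\tau(\hat H(u)-\hat H(x))$ estimates $h(u)-h(x)$ with root mean squared error $O(\epsilon)=o(b^r)$ on the event considered.

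Next take $G=K_b^{(j)}(x_l-\cdot)$. Then $\int|G|=O(b^{-j})$ and $n^{-1}\int G^2=O(b^{2(r-j)})$. So the right side of (13) has root mean square $O(\epsilon b^{-j})=o(b^{r-j})$. Integration by parts and Taylor's formula give

$$
\int Gh'=\int K(u)h^{(j+1)}(x_l-bu)\,du=h^{(j+1)}(x_l)+O(b^{r-j}).
$$

For fixed $f$ the remainder is $o(b^{r-j})$, because $h^{(r+1)}$ is continuous and the moments of $K$ of orders $1,\dots,r$ vanish.

The factor $\tau$ cancels in $\hat\kappa_{jl}$. Since $\vartheta_2$ is bounded away from zero, the error of each truncated ratio is at most $C$ times the sum of the errors of its numerator and denominator, both multiplied by $\tau$. This proves the moment bounds.

Now fix $f$ and $\rho$ with $\rho(t)\to0$. The covariance of $\varphi_\sigma(z-S_s)$ and $\varphi_\sigma(z-S_t)$ is $O(|\rho(s-t)|)$, so $N(z)/n$ tends in probability to its mean $\varphi(z)$. The convergence is uniform on $h(I)$, because $N/n$ has a bounded Lipschitz constant.

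On $\Omega_\omega$, the summands of $b^{j-r}T(G)$ are bounded by $Cb^r$, and the squares of their conditional means add up to $O(b)$. Their conditional second moments add up to

$$
b^{2(j-r)}\int\frac{G^2h'}{N(h)}=\frac{h'(x_l)}{\varphi(h(x_l))}\int(K^{(j)})^2+o_P(1).
$$

For different $l$ the functions $G$ have disjoint supports. Apply the Lindeberg–Feller theorem conditionally on $S$, use $f=\varphi(h)h'$, and let $\omega\to\infty$. This gives the limit law.

**Proof of Lemma 3.** Let $\bar Z$ be the mean of the $Z_t$. Then $E\bar Z^2\le Cn^{-\alpha}$, and $E\bar Z^4\le Cn^{-2\alpha}$ by normality. Let $u\in\{x,y\}$ and $z=h(u)$. Write

$$
\mathbb F(u)=\Phi(z)-\varphi(z)\bar Z+R.
$$

Here $R$ is the average of the variables $\mathbf 1(Z_t\le z)-\Phi(z)+\varphi(z)Z_t$. They have variance at most one and are orthogonal to $1$ and $Z_t$. Their Hermite expansion gives

$$
ER^2\le n^{-2}\sum_{s,t}\rho(s-t)^2\le C(n^{-2\alpha}+n^{-1}\log n).
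$$

We claim that $|\tilde h(u)-h(u)+\bar Z|\le C(|R|+\bar Z^2)$. If $|\bar Z|\le1$, this follows from $\mathbb F(u)=\Phi(z-\bar Z)+R+O(\bar Z^2)$ and the Lipschitz continuity of the truncated $\Phi^{-1}$. If $|\bar Z|>1$, it holds because $\tilde h$ and $h$ are bounded. The term $\bar Z$ cancels in $\tilde\vartheta_2$, and the lemma follows.

**Proof of Theorem 1(a).** At $\theta=\vartheta$ the partial derivatives of $f_\theta$ are

$$
\partial_1f_\theta=-g_1,\qquad \partial_2f_\theta=(\vartheta_1g_1-g_2)/\vartheta_2. \tag{14}
$$

Thus, by (N1), at $f_0$ we have $\partial_1\Lambda_1\ne0$ if $j_1<r$, and the Jacobian of $(\Lambda_1,\Lambda_2)$ in $\theta$ is invertible if $j_2<r$. For small $\Theta$ and $\eta$, the gradients stay uniformly close to their values at $f_0$. Integrating them along the segment from $\vartheta$ to $\theta\in\Theta$, we obtain

$$
\begin{aligned}
|\theta_1-\vartheta_1|&\le C\big(|\Lambda_1(\theta,\kappa)-a_1|+|\theta_2-\vartheta_2|\big)&&\text{if }j_1<r,\\
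|\theta-\vartheta|&\le C\big(|\Lambda_1(\theta,\kappa)-a_1|+|\Lambda_2(\theta,\kappa)-a_2|\big)&&\text{if }j_2<r.
\end{aligned} \tag{15}
$$

Put

$$
V=1+\sum_{j,l}b^{j^+-r}|\hat\kappa_{jl}-\kappa_{jl}|+\sum_{i=1}^2\delta_i^{-1}|\tilde\vartheta_i-\vartheta_i|.
$$

By Lemmas 2 and 3, $E\mathbf 1_{\Omega_\omega}V^2$ is uniformly bounded for each $\omega$. The $\Lambda_i$ are Lipschitz on compact sets, so

$$
\sup_{\theta\in\Theta}|\Lambda_i(\theta,\hat\kappa)-\Lambda_i(\theta,\kappa)|\le CV\varepsilon_i\qquad\text{if }j_i<r. \tag{16}
$$

Hence the criterion (4) is at most $CV^2$ at $\vartheta$, and therefore also at $\hat\vartheta$. With $d=\hat\vartheta-\vartheta$ this gives $|d_i|\le CV\delta_i$ for $i=1,2$. It also gives $|\Lambda_i(\hat\vartheta,\kappa)-a_i|\le CV\varepsilon_i$ for the constraints occurring in (4). By (15) and $\varepsilon_1\le\varepsilon_2$,

$$
|d_2|\le CV\varepsilon_2,\qquad |d_1|\le CV\varepsilon_1+C|d_2|.
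$$

If $j_i=r$, the bound for $d_i$ holds trivially, since then $\varepsilon_i=1$. Using (16) for $i=0$, we conclude that

$$
|d|+|\hat f(x)-f(x)|\le CV\big(b^r+\min(\delta_1,\varepsilon_1)+\min(\delta_2,\varepsilon_2)\big)\le CVn^{-\gamma}.
$$

Since $P(\Omega_\omega)\ge1-1/\omega$, the first assertion follows.

Let $\alpha>0$. The covariance matrix of $S$ has operator norm at most $Cn^{1-\alpha}$, and $E|S|\le n^{1/2}$. Gaussian concentration of the norm $|S|$ gives $1-P(\Omega_4)\le\exp(-cn^\alpha)$. As $\hat f(x)$ is bounded, the second assertion follows.

**Proof of Theorem 1(b).** Let $P_{f,\rho}$ be the law of the sample. We describe two perturbations that are hard to detect, and then combine them so that the constraints are preserved.

*Step 1: location and scale.* Put $\lambda=1-1/n$ and $\delta^2=c_0n^{-\alpha}$ with a small fixed $c_0$. For $0\le\beta\le\delta^2$ define $\rho_\beta(0)=1$ and

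$$
\rho_\beta(t)=\frac{\delta^2\lambda^{|t|}+\beta e^{-t^2/n^2}}{1+\beta},\qquad t\ne0.
$$

This is a mixture of three correlation functions. White noise has weight $(1-\delta^2)/(1+\beta)\ge\sigma^2$, which gives the first part of (2). The absolute autocovariances of the differenced sequence add up to $4$ for white noise, and to $O(1/n)$ for the other two components. This gives the second part of (2). Finally, $\rho_\beta(t)\le2\delta^2(n/t)^\alpha=2c_0t^{-\alpha}$. Hence $\rho_\beta\in\mathcal R_\alpha$.

Let $\Sigma$ be the $n\times n$ matrix of $\rho_0$, and $\Sigma'$ that of $e^{-t^2/n^2}$. The matrix $\Sigma$ dominates $\delta^2$ times the autoregressive correlation matrix $(\lambda^{|s-t|})$. Therefore

$$
v^\top\Sigma^{-1}v\le\delta^{-2}\Big(v_1^2+\frac1{1-\lambda^2}\sum_{t<n}(v_{t+1}-\lambda v_t)^2\Big).
$$

For $v=(1,\dots,1)^\top$ this is at most $2\delta^{-2}$. If $v$ is centred with covariance $\Sigma'$, then $E(v_{t+1}-\lambda v_t)^2\le3/n^2$. Taking expectations gives $\operatorname{tr}(\Sigma^{-1}\Sigma')\le4\delta^{-2}$.

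Let $h_0=\Phi^{-1}\circ F_0$, and let $f_{\mu,\beta}$ have distribution function $\Phi\big((h_0-\mu)/\sqrt{1+\beta}\big)$. Under $(f_{\mu,\beta},\rho_\beta)$, the sample is the coordinatewise image under $F_0^{-1}\circ\Phi$ of a normal vector with constant mean $\mu$ and covariance $\Sigma+\beta\Sigma'$. The formula for the Kullback–Leibler divergence between normal laws gives

$$
\operatorname{KL}(P_{f_{\mu,\beta},\rho_\beta},P_{f_0,\rho_0})\le(\mu^2+2\beta)/\delta^2. \tag{17}
$$

On $I$, the derivatives of $f_{\mu,\beta}$ of orders $-1,\dots,r$ are smooth in $(\mu,\beta)$, and

$$
L_if_{\mu,\beta}=L_if_0+\mu L_ig_1+\tfrac12\beta L_ig_2+O(\mu^2+\beta^2),\qquad i=0,\dots,m. \tag{18}
$$

*Step 2: single coordinates.* For $-1\le j\le r$ choose a smooth function $\chi_j$ with compact support in $(-1,1)$ and $\chi_j^{(i+1)}(0)=\mathbf 1(i=j)$ for $-1\le i\le r$. Add $s\,b^{r+1}\chi_j((\cdot-x_l)/b)$ to the distribution function of $f=f_{\mu,\beta}$, where $\mu$, $\beta$ and $s$ are small. This moves the coordinate $f^{(j)}(x_l)$ by $sb^{r-j}$ and leaves all other coordinates unchanged. All derivatives of orders $-1,\dots,r$ change by $O(|s|)$ on $I$, so the result is again a density $f^*$. We claim that, for every $\rho\in\mathcal R_0$, the total variation distance satisfies

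$$
\operatorname{TV}(P_{f,\rho},P_{f^*,\rho})\le C|s|. \tag{19}
$$

Given $S$, the observations are independent under both laws. The two conditional laws of $X_t$ agree outside $[x_l-b,x_l+b]$. On this interval their densities are $\varphi_\sigma(h-S_t)h'$ and $\varphi_\sigma(h^*-S_t)h^{*\prime}$, where $|h^*-h|+|h^{*\prime}-h'|\le C|s|b^r$. The function $\varphi_\sigma^{1/2}$ is bounded and Lipschitz, and $h'$ is bounded above and away from zero. So the squared Hellinger distance is at most $Cs^2b^{2r+1}=Cs^2/n$, whatever the value of $S_t$. Summing over $t$ and integrating over $S$ gives (19). The same argument applies to a bounded number of successive moves.

*Step 3: three alternatives.* Let $s>0$ be a small constant.

(i) Move the coordinate $f_0(x)$ by $sb^r$, and keep $\rho_0$. The constraints do not involve this coordinate.

(ii) Assume (N2). Take $\beta=0$ and $\mu=s\min(\delta,b^{r-j_1})$. By (18), $f_{\mu,0}$ violates the $i$-th constraint by at most $Csb^{r-j_i}$. Restore each constraint by moving its pivot. This affects neither the other constraints nor the value at $x$. Since $L_0g_1\ne0$, that value differs from $f_0(x)$ by at least $c\mu$.

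(iii) Assume (N2) and $m\ge1$. Take $\beta=s\min(\delta^2,b^{r-j_2})$ and the correlation function $\rho_\beta$. By (N1) and the implicit function theorem, the equation $L_1f_{\mu,\beta}=a_1$ has a solution

$$
\mu=-\beta\,\frac{L_1g_2}{2L_1g_1}+O(\beta^2).
$$

For $i\ge2$ the $i$-th constraint is violated by at most $C\beta\le Csb^{r-j_i}$. Restore it by moving its pivot. By (18) and (N2), the value at $x$ differs from $f_0(x)$ by at least $c\beta$.

For small $s$, each alternative belongs to $\mathcal F\times\mathcal R_\alpha$. By (17), Pinsker's inequality and (19), its law is within total variation distance $1/2$ of $P_{f_0,\rho_0}$. Under one of the two laws, any estimator therefore errs by at least half the difference of the values at $x$ with probability at least $1/4$.

The three differences have the three exponents in (1). If $m=0$, the third exponent is not smaller than the second, so (iii) is not needed. If $\gamma=\gamma_0$, only (i) is needed.

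**Proof of Theorem 2.** By (16), the criterion defining $\check\vartheta$ is at most $CV^2\varepsilon_2^2$ at $\vartheta$, and hence at $\check\vartheta$. Here $V$ is formed with $\alpha=0$. By (15) and (16),

$$
|\check\vartheta-\vartheta|+|\check f(x)-f(x)|\le CV\varepsilon_2=CVb^{r-j}.
$$

This proves the first assertion.

Now fix $f$ and $\rho$. With probability tending to one, $\check\vartheta$ is interior to $\Theta$ and the Jacobian of $(\Lambda_1,\Lambda_2)$ in $\theta$ is invertible at $(\check\vartheta,\hat\kappa)$. The gradient of the criterion then vanishes, which forces $\Lambda_i(\check\vartheta,\hat\kappa)=a_i$ for $i=1,2$. With $\Lambda=\Lambda_0-c_1\Lambda_1-c_2\Lambda_2$ we obtain

$$
\check f(x)-f(x)=\Lambda(\check\vartheta,\hat\kappa)-\Lambda(\vartheta,\kappa).
$$

By (14) and the choice of $c_1,c_2$, the gradient of $\Lambda$ in $\theta$ vanishes at $(\vartheta,\kappa)$. The function $\Lambda$ involves only the $\kappa_{il}$ with $i\le j$. By Lemma 2, those with $i<j$ are estimated with error $o_P(b^{r-j})$. Finally, $f^{(j)}$ equals $\varphi(h)h^{(j+1)}$ plus terms in lower derivatives of $h$, so $\partial\Lambda/\partial\kappa_{jl}=A_l\vartheta_2\varphi(h(x_l))$. Taylor's formula gives

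$$
\check f(x)-f(x)=\sum_lA_l\vartheta_2\varphi(h(x_l))(\hat\kappa_{jl}-\kappa_{jl})+o_P(b^{r-j}).
$$

The limit law follows from Lemma 2.

**Proof of Theorem 3.** Put $z_l=h_0(x_l)$. We first find a polynomial $P$ of degree at most $M$ with the following properties. It is bounded below, $EP(Z_1)=0$, $P(z_0)\ne0$, and $L_i(P(h_0)f_0)=0$ for $i=1,\dots,m$.

For a polynomial $R$ put $P(u)=R'(u)-uR(u)$. Then $P(h_0)f_0$ is the derivative of $(R\varphi)\circ h_0$, and $EP(Z_1)=0$. Since $\varphi>0$ and $h_0'>0$ on $I$, Hermite interpolation gives an $R$ of degree less than $(p+1)(r+2)$ for which $P(h_0)f_0$ has value one at $x$ and all other coordinates zero. Subtract from $R$ either $\prod_l(u-z_l)^{r+2}$ or $u$ times this product, whichever has odd degree. The coordinates do not change, and now $P$ has even degree at most $M$ and leading coefficient one.

For the constraints $f'(x)=f''(x)=0$ we can take instead $P(u)=(u-z_0)^4-E(Z_1-z_0)^4$.

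For a small fixed $s>0$, the function $f_1=(1+sP(h_0))f_0$ belongs to $\mathcal F$. Let $\Delta^2$ be the maximal risk of $T_n$, which we may assume finite. Independent sequences belong to the model, so $G_n$ is square-integrable under $f_0$. The biases at $f_0$ and $f_1$ are at most $\Delta$ in absolute value. With expectations taken under $f_0$, it follows that

$$
s\,\big|E[G_n(X_1)P(Z_1)]-P(z_0)f_0(x)\big|\le2\Delta.
$$

Hence either $\Delta\ge c$, and we are done, or $|E[G_n(X_1)P(Z_1)]|\ge c$.

In the second case, let $\alpha_i$ be the coefficients of $G_n(X_1)$ in the orthonormal Hermite polynomials of $Z_1$. The Cauchy–Schwarz inequality gives $\sum_{i=1}^M\alpha_i^2\ge c$. The correlation function $\rho_0$ from the proof of Theorem 1(b) is at least $\delta^2/4$ at all lags up to $n$. Under $(f_0,\rho_0)$ we therefore have

$$
\Delta^2\ge\operatorname{Var}T_n=\sum_{i\ge1}\alpha_i^2\,n^{-2}\sum_{t,t'}\rho_0(t-t')^i\ge(\delta^2/4)^M\sum_{i=1}^M\alpha_i^2\ge cn^{-M\alpha}.
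$$
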